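# Minimizing the Social Cost of an Epidemic over an Arbitrary Undirected Network: The Best Approximation Ratio for Weak Contacts and Sparse Seeding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nodes of a network should be immunized to minimize the social cost of an SIS (Susceptible–Infected–Susceptible) epidemic: the price of the vaccines plus the expected cost of all infections until extinction. We treat the exact continuous-time Markov process on an arbitrary undirected network. Let $\gamma>1$ be the price of a vaccine divided by the expected cost per node of the initial infections. We assume that the infection rate per edge, relative to the recovery rate, and the initially infected fraction are small in terms of $\gamma$. Nothing is assumed about degrees or the spectral radius. As these two parameters tend to zero, the optimal social cost agrees with that of the linearized model up to a factor tending to one, and a deterministic polynomial-time algorithm attains an approximation ratio tending to $2\gamma/(\gamma+1)$. No smaller ratio is possible unless vertex cover can be approximated within a factor below two. For an arbitrary initial fraction and a smaller infection rate, the algorithm attains twice the optimum plus a term logarithmic in $\gamma$.

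## 1. Introduction

Network models of epidemics are largely meant to guide intervention. Vaccines are costly, and so is disease, and a planner who knows the contact network would like to choose the set of nodes that best balances the two.

Bose, Bodine-Baron, Hassibi and Wierman [4] formulated this trade-off for the SIS process. They defined the disease cost by summing infections over the whole life of the epidemic, and the *social cost* by adding the price of a one-shot immunization. They studied these costs after linearizing the process, and found the best fraction of nodes to immunize at random in an Erdős–Rényi network. Their work leaves open how to immunize a given network against the actual process, and whether the linearized cost can be trusted for that purpose.

Most work on network immunization optimizes a proxy. A small spectral radius forces fast extinction [6, 16], so one tries to reduce the spectral radius cheaply. Saha et al. [15] do this within polylogarithmic factors while slightly overshooting the target, and Bazgan et al. [3] round a semidefinite program for a version with edge removals. Preciado et al. [13] allocate partial protection by convex programming, under convexity assumptions on its price. When a fraction of each group is immunized, the reproduction number is convex for special contact matrices but not in general [5]. Objectives closer to the social cost have been treated by message passing, without a guarantee [1], and within polylogarithmic factors for a virus that infects its whole component [2]. We know of no earlier constant-factor guarantee for the social cost of the exact SIS process.

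This paper determines the best ratio that an efficient algorithm can guarantee when each contact is weak and few nodes are infected at the start. The ratio is

$$\rho(\gamma)=\frac{2\gamma}{\gamma+1},$$

where $\gamma$ is the normalized price of a vaccine. In this regime, and on every undirected network, we show that (i) the exact and linearized optima nearly agree (Theorem 1) and (ii) a polynomial-time algorithm nearly attains the ratio $\rho(\gamma)$ (Theorem 2). We also show that (iii) a better ratio would give a better-than-two approximation of vertex cover (Theorem 3).

Two difficulties arise. First, the exact and linearized costs cannot be compared set by set, since one large hub makes the linearized cost infinite. We show that any immunization that is cheap for the exact process can be repaired, at small extra cost, so that linearization becomes accurate. Second, the linearized cost is not convex in the immunization probabilities. We relax it in the manner familiar from vertex cover [8, 11], and show that immunizing each node at the *odds* of its relaxed value creates no more secondary infections than the relaxation predicts.

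Sections 2 and 3 set up the network and the infection. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3. Section 6 treats a large initial infection, and Section 7 concludes. The two probabilistic lemmas are proved in the appendices.

## 2. Network Model

The network has node set $V=\{1,\dots,n\}$. Nodes $i$ and $j$ infect each other at a common rate $\beta_{ij}=\beta_{ji}\ge0$, with $\beta_{ii}=0$, and every node recovers at rate $\delta$. We put $W_{ij}=\beta_{ij}/\delta$ and let $\beta$ be an upper bound on these entries:

$$0\le W_{ij}\le\beta .$$

An unweighted graph with adjacency matrix $A$ corresponds to $W=\beta A$, so our $\beta$ is the ratio $\beta/\delta$ of [4]. For $H\subseteq V$, we write $W_H$ for the principal submatrix on $H$.

We will take $\beta$ small, as in the regime $\kappa=0$ of [4]. This restricts single contacts only. Row sums of $W$ are arbitrary, so the network may have hubs, clustering and dense communities, and may be far above the epidemic threshold.

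Inequalities between vectors or matrices are entrywise, except that $\succeq$ denotes the semidefinite order. The vector of all ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm.

## 3. Infection Model

We use the continuous-time SIS process and measure time in units of $1/\delta$. The model of [4] runs in discrete time, but the two have the same linearized cost.

Let $H$ be the set of nodes left unimmunized, and let $\xi_t\subseteq H$ be the infected set. At time $0$, each node of $H$ is infected independently with probability $\alpha\in(0,1]$. Afterwards:

1. an infected node recovers at rate $1$;
2. a susceptible node $i\in H$ becomes infected at rate $\sum_{j\in\xi_t}W_{ij}$.

The probabilities $p_i(t)=\Pr(i\in\xi_t)$ satisfy

$$p_i'=-p_i+\sum_{j\in H}W_{ij}\Pr(j\in\xi_t,\ i\notin\xi_t).\tag{1}$$

We use three standard properties of this process [10, Chapters II, III and VI].

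- *Monotonicity.* Deleting nodes or lowering infection rates, even asymmetrically, does not increase any $p_i(t)$.
- *Self-duality.* If $\xi^i_t$ is the process on $H$ started from $\{i\}$, then $p_i(t)=\mathbb E[1-(1-\alpha)^{|\xi^i_t|}]$.
- *Positive correlations.* $\Pr(i,j\in\xi_t)\ge p_i(t)p_j(t)$.

Define the normalized disease cost

$$C(H)=\frac1\alpha\int_0^\infty\sum_{i\in H}p_i(t)\,dt .$$

Let $\tau_i$ be the extinction time of $\xi^i$. Self-duality gives $p_i(t)\ge\alpha\Pr(\tau_i>t)$, so

$$C(H)\ge\sum_{i\in H}\mathbb E\tau_i\ge|H|.\tag{2}$$

By (1) we have $p'\le(W_H-I)p$, and hence

$$C(H)\le C_{\rm lin}(H):=\begin{cases}\mathbf 1^T(I-W_H)^{-1}\mathbf 1&\text{if }\lambda_{\max}(W_H)<1,\\ \infty&\text{otherwise.}\end{cases}\tag{3}$$

Up to normalization, $C_{\rm lin}$ is the disease cost of [4].

## 4. Social cost

Let $c_v$ be the price of a vaccine, and $c_d$ the cost of one node being infected for one unit of the original time. The social cost per node equals $\frac{\alpha c_d}{\delta n}S(H)$, where

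$$S(H)=\gamma\,(n-|H|)+C(H),\qquad \gamma=\frac{c_v\delta}{\alpha c_d}.$$

In the notation of [4, Section 6], $\gamma=c/a$. If $\gamma\le1$, then (2) shows that it is optimal to immunize everyone, so we take $\gamma>1$ throughout.

Define $S_{\rm lin}$ in the same way with $C_{\rm lin}$ in place of $C$. Let $S^*$ and $S^*_{\rm lin}$ be the minima over $H\subseteq V$. Note that $n\le S^*\le\gamma n$.

**Assumption 1.** For some $0<\varepsilon\le1/100$,

$$\beta\le(\varepsilon/\gamma)^4\qquad\text{and}\qquad\alpha^2\gamma\le\varepsilon^3 .$$

Neither condition involves the size or shape of the network. The second reads $\alpha\,c_v\delta/c_d\le\varepsilon^3$, so at fixed prices it holds once $\alpha$ is small enough.

### 4.1. Accuracy of the linearized optimum

**Theorem 1.** *Under Assumption 1, every undirected network satisfies*

$$S^*\le S^*_{\rm lin}\le(1+11\varepsilon)\,S^* .$$

By (3), any minimizer of the linearized social cost is therefore within a factor $1+11\varepsilon$ of optimal for the exact process. No stability hypothesis is needed.

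The proof passes through fractional immunizations. For $y\in[0,1]^V$, think of $y_i$ as the probability that $i$ is left unimmunized. Put $Y=\operatorname{diag}(y)$ and

$$\Psi(y)=\sum_iy_i+\sup_{f\in\mathbb R^V}\Big\{\sum_{i,j}W_{ij}\,y_iy_j\,f_if_j-\sum_iy_i(f_i-1)^2\Big\},\tag{4}$$

$$S_\Psi(y)=\gamma\sum_i(1-y_i)+\Psi(y).$$

The first sum in (4) accounts for initial infections, and the supremum for secondary ones. Replacing $f_i$ by $\max(1,|f_i|)$ does not decrease the expression in braces, so we may restrict to $f\ge\mathbf 1$. Taking $f=\mathbf 1$ shows that $S_\Psi(y)\ge n$.

The first lemma is a form of the Schur test.

**Lemma 1.** *(a) If $k>0$ satisfies $k_i\ge1+(WYk)_i$ whenever $y_i>0$, then $\Psi(y)\le\sum_iy_ik_i$.*

*(b) If $\Psi(y)<\infty$, then $WY$ has spectral radius below $1$, and $k=(I-WY)^{-1}\mathbf 1\ge\mathbf 1$ satisfies $\Psi(y)=\sum_iy_ik_i$.*

*In particular, $\Psi(\mathbf 1_H)=C_{\rm lin}(H)$.*

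*Proof.* (a) From $2f_if_j\le f_i^2k_j/k_i+f_j^2k_i/k_j$ we get

$$\sum_{i,j}W_{ij}y_iy_jf_if_j\le\sum_iy_if_i^2\,(1-1/k_i).$$

Hence $\Psi(y)\le\sup_f\sum_iy_i(2f_i-f_i^2/k_i)=\sum_iy_ik_i$.

(b) Suppose the spectral radius is at least $1$. Then $Y^{1/2}WY^{1/2}$ has a nonnegative eigenvector $e$ with eigenvalue at least $1$, supported where $y_i>0$. Taking $f_i=te_i/\sqrt{y_i}$ there and letting $t\to\infty$ gives $\Psi(y)=\infty$. So the radius is below $1$, and $k=\sum_{m\ge0}(WY)^m\mathbf 1$. The choice $f=k$ attains the bound in (a).

The last assertion follows from (a) and (b) with $y=\mathbf 1_H$. $\square$

The next lemma says that a set of small exact cost is nearly subcritical once a few nodes are deleted.

**Lemma 2.** *Let $0<\eta\le1$ and $\beta\le\eta^{5/2}/9$, and put*

$$\Lambda=\frac{\eta^{3/2}}{13}\exp\Big(\frac{\eta^{5/2}}{17\beta}\Big).$$

*Every $H\subseteq V$ has a subset $H'$ with $|H\setminus H'|\le C(H)/\Lambda$ such that*

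$$f^TWf\le\|f\|^2+2\eta\,|\operatorname{supp}f|\quad\text{for all }f\in[0,1]^V\text{ supported on }H'.\tag{5}$$

*If $\eta\le1/100$ and $\beta\le\eta^4$, then the hypothesis holds and $\Lambda\ge1/\eta$.*

On such a set, a little fractional immunization brings the linearized cost down to about the exact cost.

**Lemma 3.** *Let $B\ge6$, and let $H'$ satisfy (5) with $\eta=B^{-2}$. There are $y\in[0,1]^V$ and $0\le\Gamma\le Bn$ such that*

*(a) $\sum_i(1-y_i)\le n-|H'|+3\Gamma/B^2$ and $\Psi(y)\le\Gamma$;*

*(b) $C(H')\ge(1-\alpha B-4\beta B^3)\,\Gamma$.*

Lemmas 2 and 3 are proved in Appendices A and B. It remains to turn a fractional immunization into a set, which we do by randomized rounding with a pessimistic estimator [14].

**Lemma 4.** *Let $0<\eta\le1/2$ and $\beta\le\eta^4$. Given $y$ with $\Psi(y)<\infty$, there is a set $H$ with*

$$S_{\rm lin}(H)\le(1+3\gamma\eta)\,S_\Psi(y)\qquad\text{and}\qquad\lambda_{\max}(W_H)\le1-\eta/2 .$$

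*For rational data, $H$ can be found in deterministic polynomial time.*

*Proof.* Let $k$ be as in Lemma 1(b). Take independent Bernoulli variables $X_i$, with mean $(1-\eta)y_i$ if $k_i\le1/\eta$ and mean $0$ otherwise. Put $Z_i=\sum_jW_{ij}k_jX_j$ and $\mu_i=\mathbb EZ_i$. Then

$$\mu_i\le(1-\eta)(k_i-1),\qquad\operatorname{Var}Z_i\le\frac\beta\eta\,\mu_i\le\eta^3k_i .$$

Let $H$ consist of the nodes with $X_i=1$ and $Z_i-\mu_i\le\eta k_i$. For $i\in H$,

$$\sum_{j\in H}W_{ij}k_j\le Z_i\le k_i-(1-\eta)\le(1-\eta/2)\,k_i .$$

The last inequality uses $k_i\le1/\eta$, and it gives the eigenvalue bound. The middle inequality shows that Lemma 1(a) applies to $\mathbf 1_H$ and $k/(1-\eta)$. Therefore

$$S_{\rm lin}(H)\le\Upsilon(X):=\gamma\sum_i(1-X_i)+\gamma\sum_i\frac{(Z_i-\mu_i)^2}{\eta^2k_i^2}+\sum_i\frac{X_ik_i}{1-\eta}.$$

Since $\sum_{i:\,k_i>1/\eta}y_i\le\eta\Psi(y)$, we have

$$\mathbb E\Upsilon\le S_\Psi(y)+\gamma\eta\,\big(2n+\Psi(y)\big)\le(1+3\gamma\eta)S_\Psi(y).$$

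The function $\Upsilon$ is an explicit quadratic polynomial in $X$. We can therefore fix the $X_i$ one at a time without increasing its conditional expectation. $\square$

**Proof of Theorem 1.** The first inequality follows from (3). For the second, let $H$ minimize $S$, and set $\eta=\varepsilon/\gamma$ and $B=\eta^{-1/2}\ge10$. Assumption 1 gives $\beta\le\eta^4$, $\alpha B\le\varepsilon$ and $4\beta B^3\le4\eta^{5/2}\le\varepsilon$.

Lemma 2 gives $H'\subseteq H$ with $\gamma|H\setminus H'|\le\varepsilon C(H)$. Take $y$ and $\Gamma$ from Lemma 3. Part (b) and monotonicity give $\Gamma\le C(H)/(1-2\varepsilon)$. Part (a) then gives

$$S_\Psi(y)\le\gamma(n-|H|)+\varepsilon C(H)+(1+3\varepsilon)\Gamma\le(1+7\varepsilon)\,S^* .\tag{6}$$

By Lemma 4, $S^*_{\rm lin}\le(1+3\varepsilon)(1+7\varepsilon)S^*\le(1+11\varepsilon)S^*$. $\square$

### 4.2. An algorithm for a fixed network

We now state the main result.

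**Theorem 2.** *There is a deterministic polynomial-time algorithm with the following property. Given a rational undirected network $W$ and rational $\gamma,\varepsilon$ for which Assumption 1 holds, it returns a set $H$ whose exact social cost satisfies*

$$S(H)\le(1+12\varepsilon)\,\frac{2\gamma}{\gamma+1}\,S^* .$$

The benchmark $S^*$ is the minimum over all sets, including those that leave the network above the spectral threshold. The algorithm never simulates the epidemic.

To obtain a convex problem, we replace $y_iy_j$ in (4) by the lower bound $(y_i+y_j-1)_+$:

$$\Phi(y)=\sum_iy_i+\sup_{f\in\mathbb R^V}\Big\{\sum_{i,j}W_{ij}\,(y_i+y_j-1)_+\,f_if_j-\sum_iy_i(f_i-1)^2\Big\},\tag{7}$$

$$S_\Phi(y)=\gamma\sum_i(1-y_i)+\Phi(y).$$

Again we may restrict to $f\ge\mathbf 1$, so $S_\Phi\le S_\Psi$. The following lemma gives the reverse comparison.

**Lemma 5.** *For $y\in[0,1]^V$, put $y_i'=(2y_i-1)/y_i$ if $y_i>1/2$, and $y_i'=0$ otherwise. Then*

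$$\Psi(y')-\sum_iy_i'\le\Phi(y)-\sum_iy_i,\qquad\text{and}\qquad S_\Psi(y')\le\rho(\gamma)\,S_\Phi(y).$$

With $x_i=1-y_i$, the new immunization probability is $1-y_i'=\min\{1,\,x_i/(1-x_i)\}$. This is the odds of $x_i$, capped at one.

*Proof.* Let $h\ge\mathbf 1$ be a test vector in (4) for $y'$. We build a test vector $f$ in (7) that does at least as well.

If $y_i\le1/2$, set $f_i=1$. Otherwise put $s_i=\sqrt{2y_i-1}$ and $f_i=\max(1,s_ih_i/y_i)$. Note that $s_i\le y_i$, because $y_i^2-s_i^2=(1-y_i)^2$.

When $y_i>1/2$ we have $y_i'h_i=s_i^2h_i/y_i\le s_if_i$. So if $y_i,y_j>1/2$, then

$$y_i'y_j'h_ih_j\le s_is_jf_if_j\le\frac{s_i^2+s_j^2}2f_if_j=(y_i+y_j-1)f_if_j .$$

For all other pairs the left side is zero.

When $y_i>1/2$ we also have $0\le f_i-1\le(s_i/y_i)(h_i-1)$, which gives

$$y_i(f_i-1)^2\le y_i'(h_i-1)^2 .$$

For the other nodes both sides vanish. Summing these inequalities proves the first claim.

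For the second claim, write

$$S_\Phi(y)=\sum_i\big[1+(\gamma-1)x_i\big]+\Big(\Phi(y)-\sum_iy_i\Big),$$

and similarly for $S_\Psi(y')$. The last term is nonnegative, and $1-y_i'\le\min(1,2x_i)$. It therefore suffices to check that

$$1+(\gamma-1)\min(1,2x)\le\rho(\gamma)\,\big[1+(\gamma-1)x\big]\qquad(0\le x\le1).$$

This holds at $x=0$ and is an equality at $x=1/2$. Both sides are affine in between. Beyond $1/2$, the left side is constant and the right side increases. $\square$

**Proof of Theorem 2.** The algorithm minimizes $S_\Phi$, passes to the odds, and rounds.

Consider the semidefinite program that minimizes $\gamma\sum_i(1-y_i)+t$ over $y\in[0,1]^V$, $w_{ij}=w_{ji}\in[0,1]$ and $0\le t\le2\gamma n$, subject to

$$w_{ij}\ge y_i+y_j-1,\qquad\begin{pmatrix}t&y^T\\ y&Y-W\circ w\end{pmatrix}\succeq0 .$$

Here $\circ$ is the entrywise product. The matrix constraint says that

$$t\ge\sup_f\big\{2y^Tf-f^T(Y-W\circ w)f\big\}.$$

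This supremum may be restricted to $f\ge0$, so it is nondecreasing in $w$. It equals $\Phi(y)$ when $w_{ij}=(y_i+y_j-1)_+$. Since $S_\Phi(0)=\gamma n$, the upper bound on $t$ excludes no minimizer, and the value of the program is $\min S_\Phi$.

At $y_i=1/4$, $w_{ij}=1/(16n)$, $t=n$, the block matrix is $\succeq I/16$. The feasible set is thus bounded and contains a known ball of inverse-polynomial radius. The ellipsoid method [7] finds, in polynomial time, a rational $\hat y$ with $S_\Phi(\hat y)\le\min S_\Phi+\varepsilon n$. By (6), $S_\Phi\le S_\Psi$ and $S^*\ge n$,

$$S_\Phi(\hat y)\le(1+8\varepsilon)S^* .$$

Form $\hat y'$ as in Lemma 5, and round it by Lemma 4 with $\eta=\varepsilon/\gamma$. The resulting set satisfies

$$S_{\rm lin}(H)\le(1+3\varepsilon)\,\rho(\gamma)\,\big(\min S_\Phi+\varepsilon n\big).\tag{8}$$

With (3), this gives $S(H)\le(1+3\varepsilon)(1+8\varepsilon)\rho(\gamma)S^*\le(1+12\varepsilon)\rho(\gamma)S^*$. $\square$

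### Example: The Erdős–Rényi network

Let $W=\beta A$, where $A$ is the adjacency matrix of $G_{n,p}$ and $np/\log n\to\infty$. Keep $\gamma$ and $R=\beta np$ fixed, and let $\alpha\to0$. By Chernoff bounds, with high probability every row sum of $W$ is $R+o(1)$, and $\mathbf 1_H^TW\mathbf 1_H=R|H|^2/n+o(n)$ uniformly in $H$.

Constant test vectors in (4) bound $S^*_{\rm lin}$ from below. Constant $y$ and $k$ in Lemma 1(a), followed by Lemma 4, bound it from above. Theorem 1 then gives, in probability,

$$\frac{S^*}n\to\min_{0\le s\le1,\ Rs<1}\Big\{\gamma(1-s)+\frac s{1-Rs}\Big\}.$$

The minimum is attained at $s=\min\{1,(1-\gamma^{-1/2})/R\}$, and $1-s$ is the fraction $\pi_{opt}$ of [4]. In this limit, that rule is optimal for the exact process, even among strategies that see the whole network.

For $R\ge1$ the minimum equals $\gamma-(\sqrt\gamma-1)^2/R$, which tends to $\gamma$ as $R$ grows. Meanwhile $S_\Phi(\tfrac12\mathbf 1)=n(\gamma+1)/2$. So the factor $\rho(\gamma)$ in Lemma 5 cannot be improved.

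## 5. Optimality of the ratio

The same barrier applies to every efficient algorithm.

**Theorem 3.** *Fix $\gamma>1$, $0<\zeta<\rho(\gamma)-1$ and $\alpha\in(0,1]$. Fix also a rational $\beta>0$ with*

$$\beta\le\frac1{17\log(1274\,\gamma^3/\zeta^2)} .$$

*Suppose a polynomial-time algorithm returns, for every unweighted network $W=\beta A$, a set $H$ with $S(H)\le(\rho(\gamma)-\zeta)S^*$. Then minimum vertex cover has a polynomial-time approximation algorithm with a constant ratio below $2$.*

Khot and Regev [9] proved that such an approximation is NP-hard under the Unique Games Conjecture. A recent preprint [12] states this hardness without the conjecture. Given either result and $\mathrm P\ne\mathrm{NP}$, Theorems 2 and 3 show that for each $\gamma>1$ the best polynomial-time ratio tends to exactly $2\gamma/(\gamma+1)$ as $\alpha,\beta\to0$.

*Proof.* By the Nemhauser–Trotter theorem [11], it suffices to approximate vertex cover on graphs with $N$ vertices whose minimum cover has size $\nu\ge N/2$.

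Put $\sigma=\zeta/(7\gamma)$ and $m=\lceil6/(\sigma\beta)\rceil$. Replace each vertex by a class of $m$ nodes, and each edge by a complete bipartite graph between the two classes. Run the algorithm on this network of $n=mN$ nodes, obtaining $H$.

Call a vertex *open* if its class contains at least $\sigma m$ nodes of $H$. Take a maximal matching among the open vertices. The unmatched open vertices form an independent set $J$, and we output its complement as the cover.

If $\nu>(1/2+\sigma)N$, this cover is within a factor $2/(1+2\sigma)$ of optimal. So suppose $\nu\le(1/2+\sigma)N$. Immunizing the classes of a minimum cover leaves no edges, so $S^*\le n\big(\frac{\gamma+1}2+\sigma\gamma\big)$. Hence

$$S(H)\le(\gamma+2\sigma\gamma-\zeta)\,n=(1-5\sigma)\,\gamma n .$$

It follows that $C(H)\le\gamma n$ and $|H|\ge5\sigma n$. Classes that are not open hold at most $\sigma n$ nodes of $H$, so at least $4\sigma N$ vertices are open.

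Apply Lemma 2 with $\eta=1$. The bound on $\beta$ gives $\beta\le1/9$ and $\Lambda\ge2\gamma/\sigma^2$, so $|H\setminus H'|\le\sigma^2n/2$.

If two adjacent classes each contain $r$ nodes of $H'$, then (5), applied to the indicator of these $2r$ nodes, gives $2\beta r^2\le6r$. Thus $r\le3/\beta\le\sigma m/2$. Every matched pair therefore contains at least $\sigma m/2$ nodes of $H\setminus H'$, and so there are at most $\sigma N$ matched pairs.

Consequently $|J|\ge2\sigma N$, and the cover has size at most $(1-2\sigma)N\le(2-4\sigma)\nu$. $\square$

## 6. Extensions

### 6.1. An arbitrary initial infection

When $\alpha$ is not small, saturation matters and the linearized cost can greatly overstate the exact one. The algorithm still works, up to an additive term, if it is run at an inflated price.

**Theorem 4.** *Let $\alpha\in(0,1]$ be arbitrary, put $B=\max(100,\gamma)$, and suppose $\beta\le B^{-12}$. On every undirected network with rational data, a deterministic polynomial-time algorithm returns $H$ with*

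$$S(H)\le2S^*+\frac{17n}\alpha\log B .$$

In the original units, the additive term is $17(c_d/\delta)\log B$ per node. For fixed $\alpha$, this is a vanishing fraction of the vaccine price as $\gamma\to\infty$.

*Proof.* Let $H^*$ minimize $S$, and put $u=n-|H^*|$. Apply Lemma 2 with $\eta=B^{-2}$. It deletes at most $\gamma n/B^2\le n/B$ nodes from $H^*$. Lemma 3(a) then gives $y$ with $\sum_i(1-y_i)\le u+4n/B$ and $\Psi(y)\le Bn$. So at the price $B^2$, the relaxation has value at most $B^2(u+5n/B)$.

Run the algorithm of Theorem 2 with price $B^2$ and $\varepsilon=1/B$. The rounding then uses $\eta=B^{-3}$, and $\beta\le\eta^4$. Inequality (8) did not use the condition on $\alpha$, and it gives

$$n-|H|\le2(1+3/B)(u+6n/B)\le2u+19n/B .$$

Hence $\gamma(n-|H|)\le2S^*+19n$.

It remains to bound $C(H)$, and we may assume $H\neq\emptyset$. By Lemma 4, the operator norm of $W_H$ is at most $1-\eta/2$. By (1) and positive correlations,

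$$p_i'\le-p_i+(1-p_i)(W_Hp)_i .$$

Put $r=\|p\|/\sqrt{|H|}$, so that $r(0)=\alpha$. The power mean inequality gives

$$\sum_ip_i^2(1-p_i)^2\le\|p\|^2-\sum_ip_i^3\le(1-r)\|p\|^2 .$$

Multiply the inequality for $p_i'$ by $p_i$, sum over $i$, and apply Cauchy–Schwarz. This yields

$$r'\le-r+(1-\eta/2)\,r\sqrt{1-r}\le-r\,(\eta/2+r/4).$$

Thus $\frac d{dt}\log(\eta/2+r/4)\le-r/4$, and

$$\int_0^\infty r\,dt\le4\log\Big(1+\frac\alpha{2\eta}\Big)\le12\log B .$$

Since $\sum_ip_i\le nr$, we get $C(H)\le(12n/\alpha)\log B$. The theorem follows because $19\le5\log B$. $\square$

## 7. Conclusion

For weak contacts and sparse seeding, the linearized social cost of [4] is a sound guide to immunization on every undirected network, including networks on which the linearized dynamics are unstable. In that regime the exact social cost can be minimized in polynomial time within a factor tending to $2\gamma/(\gamma+1)$, and doing better is as hard as beating the factor two for vertex cover.

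We have not optimized the exponents in our conditions on $\beta$, and they are far too conservative for numerical use. Two questions remain open: the best ratio when $\alpha$ is of order one, where Theorem 4 loses an additive term, and the best ratio when individual contacts are strong.

## Appendix A. Proof of Lemma 2

Let $H'$ be the set of $i\in H$ with $\mathbb E\tau_i<\Lambda$, for the process on $H$. By (2), $|H\setminus H'|\le C(H)/\Lambda$.

Suppose that (5) fails. Since $\|f\|^2\le|\operatorname{supp}f|$, the function

$$F(f)=f^TWf-(1+\eta)\|f\|^2-\eta\,|\operatorname{supp}f|$$

is then positive at some $f\in[0,1]^V$ supported on $H'$. As $F$ is upper semicontinuous, it has a maximizer $f$ among such vectors, and the support $T$ of this maximizer is nonempty. We show that every $i\in T$ has $\mathbb E\tau_i\ge\Lambda$, which is a contradiction.

*The maximizer is bounded below on its support.* Fix $i\in T$. Since $W_{ii}=0$, the coordinate $f_i$ contributes $2f_i(Wf)_i-(1+\eta)f_i^2-\eta$ to $F$. This is nonnegative, as otherwise we could set $f_i=0$. The inequality of arithmetic and geometric means gives $(Wf)_i\ge\sqrt{\eta(1+\eta)}$. Optimality also gives $f_i=\min\{1,(Wf)_i/(1+\eta)\}$. Hence

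$$(Wf)_i\ge(1+\eta)f_i,\qquad f_i\ge\varphi:=\sqrt{\eta/2}\qquad(i\in T).$$

*Drift.* By monotonicity and self-duality, or directly from the graphical construction, the extinction time on $T$ is stochastically at most that on $H$. So we may run the process on $T$. For a state $D\subseteq T$, put

$$X(D)=\sum_{i\in D}f_i,\qquad U(D)=\sum_{i\in D}\sum_{j\in T\setminus D}W_{ij}f_j .$$

Let $L=\eta\varphi/(2\beta)$, and define $\lambda$ by $e^\lambda=1+\eta/2$, so that $\eta/3\le\lambda\le1/2$. If $X\le L$, then $|D|\le\eta/(2\beta)$, and so

$$U\ge(1+\eta)X-\beta|D|X\ge e^\lambda X .$$

Let $\psi=e^{-\lambda X}$, and let $\mathcal L$ be the generator. For $0\le x\le1$ we have $e^{\lambda x}-1\le x(e^\lambda-1)$ and $1-e^{-\lambda x}\ge x(1-e^{-\lambda})$. Therefore

$$\mathcal L\psi\le\psi\,\big[(e^\lambda-1)X-(1-e^{-\lambda})U\big].$$

This is at most $0$ when $X\le L$.

Put $\ell=\lambda L$. Then $\ell\ge\eta^{5/2}/(6\sqrt2\,\beta)\ge1$, so $xe^{-\lambda x}$ is decreasing for $x\ge L$. When $X>L$ we therefore have

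$$\mathcal L\psi\le\frac\eta2\,Le^{-\ell}\le\frac32\,\ell e^{-\ell}\le\frac32\,e^{-\ell/2}.$$

*Lifetime.* Start from $\{i\}$ and apply Dynkin's formula up to the extinction time, at which $\psi=1$. This gives

$$\frac32\,e^{-\ell/2}\,\mathbb E\tau_i\ge1-e^{-\lambda f_i}\ge\frac{\lambda\varphi}2\ge\frac{\eta\varphi}6 .$$

So $\mathbb E\tau_i\ge\eta\varphi e^{\ell/2}/9\ge\Lambda$, as required.

For the last assertion, let $\eta\le1/100$ and $\beta\le\eta^4$, and put $x=\eta^{-3/2}\ge1000$. Then $\eta^{5/2}/\beta\ge x\ge9$, and $\eta\Lambda\ge x^{-5/3}e^{x/17}/13\ge1$. $\square$

## Appendix B. Proof of Lemma 3

In this appendix, vectors and matrices are indexed by $H'$, which we may assume nonempty.

The map $g\mapsto\min(B\mathbf 1,\mathbf 1+Wg)$ is continuous and monotone on $[1,B]^{H'}$. Its iterates from $\mathbf 1$ therefore converge to a fixed point $g$. Put $\Gamma=\sum_ig_i$, so that $|H'|\le\Gamma\le Bn$.

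### Proof of Lemma 3 (a)

Define $z_i\ge0$ by

$$(1+z_i)\,g_i=1+(Wg)_i .$$

Then $z_i>0$ only if $g_i=B$. Multiply by $g_i$, sum over $i$, and apply (5) to $g/B$:

$$B^2\sum_iz_i=\Gamma+g^TWg-\|g\|^2\le\Gamma+2|H'|\le3\Gamma.\tag{9}$$

Let $y_i=1/(1+z_i)$ on $H'$, and $y_i=0$ elsewhere. On $H'$ we have $1-y_i\le z_i$, which gives the first bound. Lemma 1(a), with $k_i=(1+z_i)g_i$ on $H'$, gives $\Psi(y)\le\Gamma$.

### Proof of Lemma 3 (b)

*A slower process.* Put $\theta_i=1$ if $z_i=0$, and $\theta_i=(B-1)/(Wg)_i<1$ otherwise. Let $\Theta=\operatorname{diag}(\theta)$ and $K=\Theta W$, so that

$$g=\mathbf 1+Kg .$$

We have $1/\theta_i=1+z_iB/(B-1)\le1+2z_i$. Together with (9), $B\ge6$ and $(Wg)_i\le g_i/\theta_i$, this gives

$$\sum_i\frac{g_i}{\theta_i}\le2\Gamma,\qquad g^TWg\le2B\Gamma.\tag{10}$$

Consider the process on $H'$ in which $j$ infects $i$ at rate $K_{ij}\le W_{ij}$. By monotonicity it suffices to bound its cost from below. From now on, $\xi$ and $p$ refer to this process.

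Let $P_t=e^{t(K-I)}$, a nonnegative matrix. Since $\frac d{dt}P_tg=-P_t\mathbf 1\le-P_tg/B$,

$$P_t\mathbf 1\le P_tg\le e^{-t/B}g.\tag{11}$$

So $G=\int_0^\infty P_t\,dt=(I-K)^{-1}$ is finite and nonnegative, and $G\mathbf 1=g$. The matrix $G\Theta=(\Theta^{-1}-W)^{-1}$ is symmetric. Its column sums therefore equal its row sums, which are at most $B$.

*The loss due to saturation.* Put $m_{ij}(t)=\Pr(i,j\in\xi_t)$ for $i\ne j$, and $m_{ii}=0$. Equation (1) becomes

$$p'=(K-I)p-\Theta e,\qquad e_i=\sum_jW_{ij}m_{ij}.$$

In particular $p(t)\le q(t):=\alpha P_t\mathbf 1$. Integrating over time gives $\int p=\alpha g-G\Theta\int e$, and hence

$$\alpha\,C(H')\ge\alpha\Gamma-B\int_0^\infty\sum_{i,j}W_{ij}m_{ij}(t)\,dt.\tag{12}$$

*Pairs of infected nodes.* A pair $i\ne j$ ceases to be doubly infected at rate $2$. It becomes doubly infected when one member is infected and the other is then infected, either by a third node or by the first member. With $Q_t=\operatorname{diag}(q(t))$, this gives

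$$m'\le(K-I)m+m(K-I)^T+KQ_t+Q_tK^T .$$

The inequality also holds on the diagonal, where the left side is zero and the right side is nonnegative. Differentiate $P_{t-s}m(s)P_{t-s}^T$ in $s$, and use $m(0)\le\alpha^2\mathbf 1\mathbf 1^T$, to obtain

$$m(t)\le q(t)q(t)^T+\int_0^tP_{t-s}\,(KQ_s+Q_sK^T)\,P_{t-s}^T\,ds.\tag{13}$$

We bound the contributions of these two terms to the integral in (12).

*The first term.* Let $E(t)=q^T\Theta^{-1}q$. Then $E'=2q^TWq-2E$ and $E(\infty)=0$, so $\int q^TWq\le\int E$. Since $\Theta^{-1}K=W$ is symmetric, $P_t^T\Theta^{-1}=\Theta^{-1}P_t$. Hence $E(t)=\alpha^2\,\mathbf 1^T\Theta^{-1}P_{2t}\mathbf 1$, and (10) gives

$$\int_0^\infty q^TWq\,dt\le\frac{\alpha^2}2\sum_i\frac{g_i}{\theta_i}\le\alpha^2\Gamma.\tag{14}$$

*The second term.* Put $r=t-s$. Every column of $K$ is at most $\beta\mathbf 1$, so by (11),

$$\begin{aligned}\sum_{i,j}W_{ij}\big(P_r(KQ_s+Q_sK^T)P_r^T\big)_{ij}&=2\sum_lq_l(s)\,\big(P_r^TWP_rK\big)_{ll}\\&\le2\beta e^{-r/B}\,q(s)^TP_r^TWg\\&=2\beta e^{-r/B}\,q(s+r)^TWg .\end{aligned}$$

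We have $\int_0^\infty q(s+r)\,ds\le\alpha g$. By (10), the integral over $s,r\ge0$ is therefore at most

$$2\alpha\beta B\,g^TWg\le4\alpha\beta B^2\,\Gamma.\tag{15}$$

Substituting (13)–(15) into (12) gives $C(H')\ge(1-\alpha B-4\beta B^3)\Gamma$. $\square$
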